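# HYBRID RL FOR DYNAMIC TREATMENT REGIMES: A SHORT PROOF OF THE REGRET BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Confounded offline data can help an online learner by placing an upper bound on the optimal Q-function. Anonymous (2027) analyzed this strategy for dynamic treatment regimes with linear function approximation, and bounded the regret by a martingale term plus the smaller of an online rate and an offline width. We give a short proof for the same algorithm under the same assumptions. The online analysis rests on one scalar inequality: a predictor is unlikely to beat the conditional mean by much in square loss. Applied to the rounded ridge estimate, it gives the confidence bounds. Applied to the zero predictor, it controls the sum of squared regrets. The offline branch follows from a telescoping identity and holds in every episode. The additive martingale term disappears, and the constants are explicit.

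## 1 INTRODUCTION

In a dynamic treatment regime (DTR), each of $K$ successive treatments is chosen in light of everything recorded about the patient so far. Observational records usually do not identify the best regime, because unmeasured factors influence both treatments and outcomes. They do give bounds on its value (Manski, 1990; Zhang & Bareinboim, 2019).

Anonymous (2027), hereafter *the source*, uses such bounds to cap optimistic least-squares value iteration (LSVI-UCB). Its main result, Theorem 1, states that with probability at least $1-\delta-2\delta_1$,

$$R(T)\le 2\sqrt{2TK\log(2/\delta_1)}+\min\Big\{2C_1d_K^{3/2}K\sqrt{T\chi\log(\lambda+T)},\ T\sum_{k=1}^K W_k\Big\}.\tag{1}$$

Here $T$ is the number of episodes, $d_K$ the feature dimension, $\chi$ a logarithmic factor, and $W_k$ the width of the offline bounds at stage $k$. The numbers $C_1$ and $\lambda$ are absolute constants.

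In this paper, we prove (1) with fewer tools (Table 1). Our contributions are the following.

(i) We obtain the two branches of (1) as an $\ell_2$ bound and an $\ell_\infty$ bound on the sequence of episode regrets, with no additive term (Theorem 1). The complete proof is Appendix A. The only concentration result it quotes is Hoeffding's.

(ii) The same proof covers bounded confounding (Theorem 2). It also covers pooling of unconfounded data (Theorem 3), under the sample independence used in the source's proof (Remark 2).

**Table 1:** Ingredients of the two proofs of (1). Numbers in the middle column refer to the source.

| Task | Source | This paper |
|---|---|---|
| Confidence bounds | Trace bound, noise–bias split, vector self-normalized inequality, covering lemma (Proposition 5; Lemmas 2, 14, 15) | Lemma 1 for the rounded ridge estimate |
| Passing to observed bonuses | Azuma–Hoeffding for $T(K-1)$ value differences | Lemma 1 for the zero predictor |
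| Optimism under the cap | Optimistic backups shown to lie in the offline polytope (Lemmas 3, 4) | The cap is at least $Q^*$ |
| Offline branch | Martingale recursion | Telescoping identity |
| Causal bounds | Quoted | Derived from one inequality |

### 1.1 Related Works

The source follows the analyses of LSVI-UCB by Jin et al. (2020) and Wang et al. (2021), which apply the self-normalized inequality of Abbasi-Yadkori et al. (2011) over a cover of the value functions. The simplest treatment we know of the uncapped algorithm is that of Foster & Rakhlin (2023). It uses a least-squares bound for finite classes and sketches the passage to infinite ones. The square-loss viewpoint is therefore not new, and Lemma 1 is a standard inequality (see Russo & Van Roy, 2013).

We shorten that route in two places. First, for ridge regression the squared estimation error *equals* a difference of objective values, so Lemma 1 gives the ellipsoid directly. Second, the same lemma replaces the separate martingale analysis of the regret. We retain optimism, one discretization and the determinant potential, and prove each in full.

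Several other ideas are borrowed. Summing squared regrets with a determinant goes back to Dani et al. (2008), and the telescoping identity is the performance-difference argument of Kakade & Langford (2002). Multiplicative comparisons of expected and observed sums are usually derived from Freedman (1975). Neu & Pike-Burke (2020) also set aside very large confidence radii as a trivial case. That a valid cap preserves optimism appears in Bruns-Smith & Zhou (2023), Reboul & Halconruy (2025), and the source's Lemma 10. The causal intervals of Section 3 are due to Zhang & Bareinboim (2019), and those of Section 4 to the source. We condense their derivations by treating transitions and outcomes together.

**Preliminaries.** We write $\bar s_k=(s_1,\dots,s_k)$, $\|v\|_A=\sqrt{v^\top Av}$ and $\operatorname{clip}(z)=\max\{0,\min\{1,z\}\}$. Unmarked norms are Euclidean, inequalities between functions are pointwise, and $\sup\emptyset=-\infty$.

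## 2 PROBLEM FORMULATION

### 2.1 Dynamic Treatment Regimes

State and action spaces are finite. At stage $k$, write $h=(\bar s_k,\bar a_{k-1})$ for a history and $x=(h,a_k)$ for a history with its action. We regard the outcome $Y\in[0,1]$ as a last state $S_{K+1}$. Every value function at stage $K+1$ is then $V_{K+1}(x,y)=y$.

Each trajectory has a fresh latent variable $\boldsymbol u$, which may influence all states and the outcome. The offline data are $N$ i.i.d. trajectories with actions drawn from $\pi_{b,k}(\cdot\mid h,\boldsymbol u)$. Online actions are interventions. Given the observed past, the next online history therefore follows the interventional kernel

$$P_kV(x)=\mathbb E_{\bar a_k}\big[V(x,S_{k+1})\mid \bar s_k\big].$$

The interventional probabilities $q(h)=\Pr_{\bar a_{k-1}}(\bar s_k)$ are taken to be positive, so that these conditional expectations are defined.

The optimal values are $Q_k^*=P_kV_{k+1}^*$ and $V_k^*(h)=\max_aQ_k^*(h,a)$. In episode $t$ the learner follows $\pi_t$ and visits $h_k^t$ and $x_k^t$. Its regret is

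$$r_t=V_1^*(s_1^t)-V_1^{\pi_t}(s_1^t)\ge0,\qquad R(T)=\sum_{t=1}^Tr_t.$$

### 2.2 Linear Value Function Approximation

The known features $\psi_k(x)\in\mathbb R^{d_k}$ have norm at most $1$. As in the source (its Equation 85), $d_k\le d:=d_K$. Let $\mathcal Q_k=\{\langle\theta,\psi_k\rangle:\|\theta\|\le\sqrt{d_k}\}$. The enlarged class $\mathcal Q_k^{\rm enl}$ consists of the functions

$$\operatorname{clip}\min\Big\{\langle\theta,\psi_k\rangle+\|\psi_k\|_A,\ \langle\theta',\psi_k\rangle+\|\psi_k\|_{A'},\ \sup_{\vartheta\in\mathcal P}\langle\vartheta,\psi_k\rangle\Big\}.$$

Here $\theta,\theta'$ are arbitrary, $A,A'\succeq0$, and $\mathcal P=\{\vartheta:L\le\langle\vartheta,\psi_k\rangle\le U\}$ for extended-real functions $L,U$.

**Assumption 1** (Optimistic closure). We have $P_KV_{K+1}\in\mathcal Q_K$. For $k<K$, we have $P_kV\in\mathcal Q_k$ whenever $V(h)=\max_aQ(h,a)$ with $Q\in\mathcal Q_{k+1}^{\rm enl}$.

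## 3 OFFLINE-ONLINE LEARNING UNDER UNRESTRICTED CONFOUNDING

### 3.1 Offline Confidence Set

We restate the source's construction. Let $\mathcal H$ contain all $h$ and $x$ of stages $1,\dots,K$. Let $p$ give their observational probabilities, and let $m(x)=\mathbb E[Y\mathbf 1\{X_K=x\}]$. The box $\mathcal B$ consists of the candidate pairs $(p,m)$ whose coordinates lie within

$$b=\sqrt{\log(2|\mathcal H|/\delta_1)/(2N)}$$

of their empirical values, with $p$ positive and nonincreasing along each trajectory, and with $0\le m\le p$ at stage $K$.

Put $p[x;f]=\mathbb E[\mathbf 1\{X_k=x\}f(S_{k+1})]$. The construction uses the indicators $f=\mathbf 1_s$ for $k<K$, and $f(y)=y$ for $k=K$. In these cases $p[x;f]$ equals $p(x,s)$ or $m(x)$, and $p[x;1-f]=p(x)-p[x;f]$. Thus the following interval for $P_kf(x)$ is a function of $(p,m)$:

$$\Big[\frac{p[x;f]}{\zeta(h)},\ 1-\frac{p[x;1-f]}{\zeta(h)}\Big],\qquad \zeta(s_1)=p(s_1),\quad \zeta(x,s)=\zeta(h)-p(x)+p(x,s).\tag{2}$$

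Widen each interval by taking the infimum of its left end and the supremum of its right end over $\mathcal B$. At stage $K$, truncate the result to $[0,1]$ and call it $[L_K(x),U_K(x)]$. For $k<K$, set

$$L_k(x)=\min_\sigma\sum_s\sigma(s)\max_aL_{k+1}(x,s,a),\qquad U_k(x)=\max_\sigma\sum_s\sigma(s)\max_aU_{k+1}(x,s,a).\tag{3}$$

Here $\sigma$ ranges over the distributions whose coordinates lie in the widened intervals. If there is none, take $L_k(x)=0$ and $U_k(x)=1$. The confidence set, the cap and the width are

$$\mathcal C_k=\{\theta:L_k\le\langle\theta,\psi_k\rangle\le U_k\},\qquad g_k=\sup_{\theta\in\mathcal C_k}\langle\theta,\psi_k\rangle,\qquad W_k=\max_x\,(U_k-L_k)(x).$$

**Proposition 1.** *Under Assumption 1, with probability at least $1-2\delta_1$,*

$$Q_k^*\le g_k\le Q_k^*+W_k\qquad\text{for all }k.\tag{4}$$

The proof is in Appendix A.1. The regret analysis uses no other property of the caps' values.

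### 3.2 Learning Algorithm and Theoretical Analysis

For constants $C,c_\beta>0$, define

$$\chi=\log\frac{4(c_\beta+1)dKT}{\delta},\qquad \rho=Cd\sqrt\chi,\qquad \beta_k=\rho+\sqrt{\lambda d_k}.$$

**Algorithm 1** (the source's Algorithm 1, with the maximum over the ellipsoid evaluated). In episode $t$, for $k=K,\dots,1$, compute

$$\Lambda_k^t=\lambda I+\sum_{\tau<t}\psi_k(x_k^\tau)\psi_k(x_k^\tau)^\top,\qquad \hat\theta_k^t=(\Lambda_k^t)^{-1}\sum_{\tau<t}\psi_k(x_k^\tau)\widehat V_{k+1}^t(h_{k+1}^\tau),$$

$$w_k^t=\|(\Lambda_k^t)^{-1/2}\psi_k\|,\qquad \widehat Q_k^t=\operatorname{clip}\min\{\langle\hat\theta_k^t,\psi_k\rangle+\beta_kw_k^t,\ g_k\},\qquad \widehat V_k^t(h)=\max_a\widehat Q_k^t(h,a).\tag{5}$$

Then act greedily with respect to $\widehat Q_1^t,\dots,\widehat Q_K^t$.

We take $\lambda=1$, as the source's proof does. Remark 3 treats every other fixed $\lambda>0$.

**Theorem 1.** *Let Assumption 1 hold, and let $c_\beta>0$, $C\ge5$, $C_1=4C$ and $\delta,\delta_1\in(0,1]$. With probability at least $1-\delta-2\delta_1$, Algorithm 1 satisfies*

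$$\Big(\sum_{t=1}^Tr_t^2\Big)^{1/2}\le2C_1d^{3/2}K\sqrt{\chi\log(1+T)}\qquad\text{and}\qquad\max_{t\le T}r_t\le\sum_{k=1}^KW_k.\tag{6}$$

*In particular,*

$$R(T)\le\min\Big\{2C_1d^{3/2}K\sqrt{T\chi\log(1+T)},\ T\sum_{k=1}^KW_k\Big\}.\tag{7}$$

**Corollary 1** (Purely online setting). *With $g_k\equiv+\infty$, the first bound in (6), and hence the first branch of (7), holds with probability at least $1-\delta$.*

Both are proved in Appendix A.2.

**Remark 1.** Inequality (7) is (1) without its first term. The second bound in (6) also shows that the offline data protect every episode, including the first.

## 4 OFFLINE-ONLINE LEARNING UNDER BOUNDED CONFOUNDING

### 4.1 Sensitivity Model

The source limits confounding through a sequential form of the model of Tan (2006).

**Assumption 2.** The propensities $\pi_{b,k}(a\mid h,\boldsymbol u)$ lie in $[\nu,1-\nu]$ for some $\nu>0$. Their odds are within a factor $\Gamma\in[1,\infty)$ of the odds of $p(h,a)/p(h)$.

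For the prefixes $h_i,x_i$ of $x$, let $e_i=p(x_i)/p(h_i)$. Starting from $B_0^\pm=1$ and $\zeta^\Gamma(s_1)=p(s_1)$, define

$$B_k^\pm=\prod_{i\le k}\frac{\Gamma^{\pm1}e_i}{1-e_i+\Gamma^{\pm1}e_i},\qquad \zeta^\Gamma(x,s)=\min\Big\{\frac{p(x,s)}{B_k^-},\ \zeta^\Gamma(h)-p(x)+p(x,s)\Big\},$$

$$\underline\tau(f)=\frac{p[x;f]}{B_k^+\zeta^\Gamma(h)},\qquad \overline\tau(f)=\frac{B_{k-1}^+\,p[x;f]}{B_k^-\,p(h)}.$$

The source's Equations 17–29 replace (2) by

$$\begin{aligned}
&\big[\underline\tau(f),\ \min\{\overline\tau(f),1-B_k^+\underline\tau(1-f)\}\big]&&(k<K),\\
&\big[\max\{\underline\tau(f),1-\overline\tau(1-f)\},\ \min\{\overline\tau(f),1-\underline\tau(1-f)\}\big]&&(k=K).
\end{aligned}\tag{8}$$

The rest of Section 3.1 then produces caps $g_k^\Gamma$ and widths $W_k^\Gamma$.

### 4.2 Learning Algorithm and Theoretical Analysis

**Theorem 2.** *Under Assumptions 1 and 2, Proposition 1 and Theorem 1 hold with $g_k^\Gamma,W_k^\Gamma$ in place of $g_k,W_k$.*

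This implies the source's Theorem 2. The proof is in Appendix B.

## 5 OFFLINE-ONLINE LEARNING WITHOUT CONFOUNDING

For $\Gamma=1$, the source's Algorithm 2 runs a second ridge regression, which includes $N$ offline trajectories as well as the online ones. Mark its quantities with a tilde, and define $\tilde\chi,\tilde\rho,\tilde\beta_k$ with $N+T$ in place of $T$. The minimum in (5) gains the argument $\langle\tilde\theta_k^t,\psi_k\rangle+\tilde\beta_k\tilde w_k^t$. Both regressions take their targets from the resulting $\widehat V_{k+1}^t$.

Coverage is measured by $\gamma=\max_k1/\lambda_{\min}(\mathbb E[\psi_k(X_k)\psi_k(X_k)^\top])$, under the observational law.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\Gamma=1$, and take the constants of Theorem 1. Suppose that $8\gamma\log(Kd/\delta_1)\le N\le T^d$ and that the pooled offline trajectories are independent of the caps. With probability at least $1-\delta-3\delta_1$,*

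$$R(T)\le\min\Big\{2C_1d^{3/2}K\sqrt{T\chi\log(1+T)},\ C_1dKT\sqrt{2\tilde\chi\gamma/N},\ T\sum_kW_k^{\Gamma=1}\Big\}.$$

The proof is in Appendix C.

**Remark 2.** The source does not list independence in the statement of its Theorem 3, but invokes it in the proof of its Lemma 9. We make no claim when one sample is used both for the caps and for pooling. Theorems 1 and 2 need no such condition.

## A PROOF FOR SECTION 3

### A.1 Proof for the Offline Confidence Set

**Proof of Proposition 1.**

*Step 1. Population bounds.* Suppose first that the true $p$ is positive. Given $\boldsymbol u$, the observational weight of $(x,S_{k+1})$ is its interventional weight times $\prod_{i\le k}\pi_{b,i}(a_i\mid h_i,\boldsymbol u)\le1$. Averaging over $\boldsymbol u$ gives

$$p[x;f]\le q(h)\,P_kf(x)\qquad\text{for }f\ge0.\tag{9}$$

Since $q(x,s)=q(h)P_k\mathbf 1_s(x)$, the choice $f=1-\mathbf 1_s$ gives

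$$q(x,s)\le q(h)-p(x)+p(x,s).\tag{10}$$

As $q(s_1)=p(s_1)$, induction yields $q\le\zeta$. Now (9), applied to $f$ and $1-f$, places $P_kf(x)$ in the interval (2).

*Step 2. Sampling error.* The box has at most $2|\mathcal H|$ coordinates. By Hoeffding's inequality, each is estimated with error at least $b$ with probability at most $\delta_1/|\mathcal H|$. So with probability at least $1-2\delta_1$, all errors are strictly below $b$. The true pair then lies in $\mathcal B$, and the widened intervals are valid.

If $p$ has zeros, apply Step 1 to the behavior policy mixed with a small amount of uniform randomization. The interventional law is unchanged and the new $p$ is positive. On the same event, the new pair lies in $\mathcal B$ once the mixing weight is small enough, so the widened intervals are again valid.

*Step 3. The cap.* The true kernel is feasible in (3), so backward induction gives $L_k\le Q_k^*\le U_k$. Every $[0,1]$-valued member of $\mathcal Q_{k+1}$ lies in $\mathcal Q_{k+1}^{\rm enl}$: take $\theta'=\theta$, $A=A'=0$ and $\mathcal P=\mathbb R^{d_{k+1}}$. Assumption 1 thus gives $Q_k^*\in\mathcal Q_k$, again by backward induction. Its coefficient vector lies in $\mathcal C_k$, and hence $Q_k^*\le g_k\le U_k\le Q_k^*+W_k$. ∎

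### A.2 Proof for the Regret Bound

We use Lemmas 1 and 2, proved directly below, and the facts $\chi>1$ and $e^\chi\ge4dKT/\delta$.

**Proof of Theorem 1.**

*Step 1. Optimism.* Suppose that (4) and the conclusion of Lemma 2 hold. The first argument of the minimum in (5) then lies between $P_k\widehat V_{k+1}^t$ and $P_k\widehat V_{k+1}^t+2\beta_kw_k^t$. If $\widehat V_{k+1}^t\ge V_{k+1}^*$, both arguments are at least $Q_k^*\in[0,1]$. Backward induction therefore gives

$$Q_k^*\le\widehat Q_k^t\le Q_k^*+W_k,\qquad \widehat Q_k^t-P_k\widehat V_{k+1}^t\le\min\{1,2\beta_kw_k^t\}.\tag{11}$$

*Step 2. Telescoping.* Let $\mathbb E_t$ condition on the offline data, the earlier episodes and $s_1^t$. For any functions $V_1,\dots,V_K$ determined by this information,

$$V_1(s_1^t)-V_1^{\pi_t}(s_1^t)=\sum_{k=1}^K\mathbb E_t\big[V_k(h_k^t)-P_kV_{k+1}(x_k^t)\big].\tag{12}$$

Indeed, $\mathbb E_tP_kV_{k+1}(x_k^t)=\mathbb E_tV_{k+1}(h_{k+1}^t)$, and $\mathbb E_tY^t=V_1^{\pi_t}(s_1^t)$.

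Take $V=V^*$. By (11) and greediness,

$$V_k^*(h_k^t)\le\widehat V_k^t(h_k^t)=\widehat Q_k^t(x_k^t)\le Q_k^*(x_k^t)+W_k.$$

Hence $r_t\le\sum_kW_k$, which is the second bound in (6).

Now take $V=\widehat V^t$. By (11), $r_t\le K\mu_t$, where

$$v_t=\frac1K\sum_{k=1}^K\min\{1,2\beta_kw_k^t(x_k^t)\}\in[0,1],\qquad \mu_t=\mathbb E_tv_t.$$

*Step 3. Summing squares.* The variables $v_t,\mu_t$ are defined whether or not the events of Step 1 occur. Apply Lemma 1 to them with the predictor $0$. Except with probability $e^{-\chi}\le\delta/4$, we have $\sum_t(\mu_t^2-2\mu_tv_t)\le\chi$. Since $2\mu v\le\mu^2/2+2v^2$,

$$\sum_t\mu_t^2\le4\sum_tv_t^2+2\chi.\tag{13}$$

For $w=w_k^t(x_k^t)\le1$, the rank-one update gives $\det\Lambda_k^{t+1}=(1+w^2)\det\Lambda_k^t$. Also $w^2\le2\log(1+w^2)$. Therefore

$$\sum_tw_k^t(x_k^t)^2\le2\log\det\Lambda_k^{T+1}\le2d\log(1+T).$$

By convexity, $\sum_tv_t^2\le8\beta_K^2d\log(1+T)$. Since $\beta_K\le1.2\rho$ and $\rho^2\ge25\chi$, inequality (13) yields

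$$\sum_tr_t^2\le K^2\big(32\beta_K^2d\log(1+T)+2\chi\big)\le64K^2\rho^2d\log(1+T).$$

This is the first bound in (6), and (7) follows by Cauchy–Schwarz. The total failure probability is at most $2\delta_1+\delta/2$. ∎

For Corollary 1, the bound $g_k\ge Q_k^*$ is automatic. Omit Proposition 1 and the statements involving $W_k$.

**Lemma 1** (Square-loss inequality). *Let $v_1,\dots,v_n\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$, with $\mu_i=\mathbb E[v_i\mid\mathcal F_{i-1}]$. Let the predictors $z_i$ be $\mathcal F_{i-1}$-measurable, and put*

$$G=\sum_{i=1}^n\big[(v_i-\mu_i)^2-(v_i-z_i)^2\big].$$

*Then $\Pr(G>a)\le e^{-2a}$ for every $a>0$.*

**Proof.** With $c=z_i-\mu_i$, twice the $i$th summand is $4c(v_i-\mu_i)-2c^2$. By Hoeffding's lemma, its exponential has conditional mean at most $1$. Thus $\mathbb Ee^{2G}\le1$, and Markov's inequality applies. ∎

**Lemma 2** (Confidence bounds). *Under the hypotheses of Theorem 1, and conditionally on the caps, with probability at least $1-\delta/4$,*

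$$\big|\langle\hat\theta_k^t,\psi_k\rangle-P_k\widehat V_{k+1}^t\big|\le\beta_kw_k^t\qquad\text{for all }k\le K,\ t\le T.$$

**Proof.** Fix $k$ and $t$. For a vector $\theta$ and a $[0,1]$-valued function $V$, let $G(\theta,V)$ be the sum in Lemma 1 with

$$v_\tau=V(h_{k+1}^\tau),\qquad \mu_\tau=P_kV(x_k^\tau),\qquad z_\tau=\operatorname{clip}\langle\theta,\psi_k(x_k^\tau)\rangle\qquad(\tau<t).$$

Lemma 1 applies to each fixed pair $(\theta,V)$, with $\mathcal F_{\tau-1}$ recording everything up to $x_k^\tau$. Write $\widehat G=G(\hat\theta_k^t,\widehat V_{k+1}^t)$.

*Step 1. The ridge identity.* Assumption 1 gives $P_k\widehat V_{k+1}^t=\langle\theta^\circ,\psi_k\rangle$ with $\|\theta^\circ\|^2\le d_k$. The quadratic

$$J(\theta)=\|\theta\|^2+\sum_{\tau<t}\big(\widehat V_{k+1}^t(h_{k+1}^\tau)-\langle\theta,\psi_k(x_k^\tau)\rangle\big)^2$$

has minimizer $\hat\theta_k^t$ and Hessian $2\Lambda_k^t$. Clipping a prediction cannot increase its loss, so

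$$\|\theta^\circ-\hat\theta_k^t\|_{\Lambda_k^t}^2=J(\theta^\circ)-J(\hat\theta_k^t)\le d_k+\widehat G.$$

If $\widehat G\le\rho^2$, the right side is at most $\beta_k^2$, and Cauchy–Schwarz gives the claim. By a union bound over $k$ and $t$, it suffices to show that $\Pr(\widehat G>\rho^2)\le e^{-\chi}$.

*Step 2. Rounding.* Since $\widehat G\le T$ always, we may assume $\rho^2<T$. The pair $(\hat\theta_k^t,\widehat V_{k+1}^t)$ is determined through (5) by

$$\hat\theta_k^t,\qquad \hat\theta_{k+1}^t,\qquad M=\beta_{k+1}(\Lambda_{k+1}^t)^{-1/2},$$

the bonus being $\|M\psi_{k+1}\|$. For $k=K$, only the first is needed. These objects have at most $3d^2$ entries. All lie in $[-2T,2T]$, because $\Lambda\succeq I$ gives $\|\hat\theta\|\le T$ and $\|M\|_{\rm op}\le2\rho$.

Round each entry toward zero to a multiple of $1/(dT)$. Each rounded entry takes at most $4dT^2+1\le e^{2\chi}$ values. The rounded pair therefore belongs to a fixed list of at most $e^{6d^2\chi}$ pairs. By Lemma 1, every pair on the list has $G\le6d^2\chi$, except with probability

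$$e^{6d^2\chi}\,e^{-12d^2\chi}\le e^{-\chi}.\tag{14}$$

Rounding moves each vector in norm, and $M$ in operator norm, by at most $1/T$. Maxima, minima, clipping and $P_k$ do not increase uniform distances. Each of $v_\tau,\mu_\tau,z_\tau\in[0,1]$ thus moves by at most $2/T$. Each square in $G$ moves by at most $8/T$, and $G$ moves by at most $16$. Outside the exceptional event,

$$\widehat G\le6d^2\chi+16\le\rho^2.\qquad∎$$

**Remark 3** (Other regularization parameters). Fix $\lambda>0$ and let $\kappa=\max\{1,1/\lambda\}$. In Lemma 2, the ridge bound becomes $\lambda d_k+\widehat G$ and the entries lie in $[-2\kappa T,2\kappa T]$. The list has at most $\kappa^{3d^2}e^{6d^2\chi}$ members. Raising the threshold by $2d^2\log\kappa$ shows that $C^2\ge25+2\log\kappa$ suffices.

In Step 3 of the proof of Theorem 1, use $\min\{1,2\beta_kw\}\le2\beta_k\min\{1,w\}$. The determinant argument gives $\sum_t\min\{1,w_k^t(x_k^t)^2\}\le2d\log(1+T/\lambda)$. Finally, $\beta_k\le(C+\sqrt\lambda)d\sqrt\chi$, and $\log(1+T/\lambda)/\log(\lambda+T)$ is bounded over $T\ge1$. So (6) and (7) hold with $\log(\lambda+T)$, for a constant $C_1$ depending only on $C$ and $\lambda$.

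## B PROOF FOR SECTION 4

**Proof of Theorem 2.** Assumption 2 makes $p$ positive. Solving its odds constraint for each propensity shows that $\prod_{i\le k}\pi_{b,i}(a_i\mid h_i,\boldsymbol u)$ lies in $[B_k^-,B_k^+]$. Thus (9) sharpens to

$$B_k^-\,q(h)P_kf(x)\le p[x;f]\le B_k^+\,q(h)P_kf(x)\qquad\text{for }f\ge0.\tag{15}$$

Taking $f=\mathbf 1_s$ gives $p(x,s)/B_k^+\le q(x,s)\le p(x,s)/B_k^-$. Together with (10), induction yields

$$p(h)/B_{k-1}^+\le q(h)\le\zeta^\Gamma(h).$$

Substituting into (15) gives $\underline\tau(f)\le P_kf(x)\le\overline\tau(f)$. Applying this to $f$ and $1-f$, and using $B_k^+\le1$, shows that the intervals (8) are valid. Steps 2 and 3 of Appendix A.1 now give (4), and Appendix A.2 applies unchanged. ∎

## C PROOF FOR SECTION 5

**Proof of Theorem 3.**

*Step 1. Confidence bounds.* At $\Gamma=1$ we have $B_k^-=B_k^+$, so (15) gives $p[x;f]/p(x)=P_kf(x)$. Offline transitions thus follow $P_k$. By independence, this remains true conditionally on the caps. Lemma 1 therefore applies to the pooled sequence, with the offline trajectories listed first.

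We repeat the proof of Lemma 2 for each regression. Assumption 1 allows two bonuses, so the ridge identity is unchanged. We now round three vectors and two matrices, and $G$ still moves by at most $16$. Only the count needs checking, and (14) remains valid for lists of length $e^{10d^2\chi}$.

(a) For the pooled regression, replace $T,\chi,\rho$ by $N+T,\tilde\chi,\tilde\rho$. There are at most $5d^2$ entries, each with at most $e^{2\tilde\chi}$ rounded values.

(b) For the online regression, keep the mesh $1/(dT)$ and the reduction to $\rho^2<T$. Since $N+T\le2T^d$, we have $\tilde\chi\le2d\chi$, and so $\tilde\beta_{k+1}\le2\sqrt{2d}\,\rho\le3dT$. Each of the at most $d$ entries of $\tilde\theta_{k+1}^t$ has at most $4dT^{d+1}+1\le e^{2d\chi}$ rounded values. Each of the at most $4d^2$ other entries has at most $6d^2T^2+1\le e^{2\chi}$. The list has length at most $e^{10d^2\chi}$.

Both families of confidence bounds therefore hold, except with probability $\delta/2$.

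*Step 2. The three branches.* The added argument in (5) is at least $P_k\widehat V_{k+1}^t$, so (11) still holds. The proof of Theorem 1 gives the first and third branches. In addition,

$$\widehat Q_k^t-P_k\widehat V_{k+1}^t\le2\tilde\beta_k\tilde w_k^t\le4\tilde\rho\,\tilde w_k^t.$$

By the matrix Chernoff bound, all $K$ offline Gram matrices dominate $\frac N{2\gamma}I$, except with probability $Kde^{-N/(8\gamma)}\le\delta_1$. Then $\tilde w_k^t\le\sqrt{2\gamma/N}$. Identity (12) with $V=\widehat V^t$ gives

$$r_t\le4K\tilde\rho\sqrt{2\gamma/N}=C_1dK\sqrt{2\tilde\chi\gamma/N}.$$

Summing over $t$ gives the second branch. The total failure probability is at most $3\delta/4+3\delta_1$. ∎

## D AUXILIARY RESULTS

**Hoeffding's lemma and inequality** (Hoeffding, 1963). If $v\in[0,1]$, then $\mathbb Ee^{s(v-\mathbb Ev)}\le e^{s^2/8}$ for every real $s$. Consequently, the average of $N$ independent copies differs from $\mathbb Ev$ by at least $b$ with probability at most $2e^{-2Nb^2}$.

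**Matrix Chernoff bound** (Tropp, 2015, Theorem 5.1.1; used only for Theorem 3). Let $Z$ be a sum of independent positive semidefinite $n\times n$ matrices, each of operator norm at most $1$, and let $\mu=\lambda_{\min}(\mathbb EZ)$. Then $\Pr(\lambda_{\min}(Z)\le\mu/2)\le ne^{-\mu/8}$.
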